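# A Short Proof for Finding Optimal Deviants in a Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ numbers and a storage budget $B$, we wish to remove $\kappa<B$ points, the *deviants*, so that the rest have a histogram with $B-\kappa$ buckets and the least sum of squared errors. Jagadish, Koudas and Muthukrishnan stated that $O(N^2(B-\kappa)\kappa^2)$ time suffices for $\kappa\ge1$, with arithmetic at unit cost.

We give a short, self-contained proof. It uses the known fact that a bucket may keep values that are consecutive in sorted order. All such choices are then evaluated from one two-term recurrence, without maintaining any ordered list.

When the number of deviants is also to be chosen, the same proof gives $O(N^2B^2)$ time in place of the original $O(N^2B^3)$.

## 1 Introduction

A few unusual points can spoil the histogram of a time series, and it may pay to store them separately. Jagadish, Koudas and Muthukrishnan [JKM99] call such points deviants. Their main theorem is that the best $\kappa$ deviants can be found in $O(N^2(B-\kappa)\kappa^2)$ time under squared error.

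The difficulty lies within a single bucket. Consider the values $0,1,3,3$, with one deviant allowed. After three points it is best to discard the 3, but after four it is best to discard the 0. The algorithm of [JKM99] remembers only the best choice so far, and it returns a wrong answer on this input.

The closest earlier work is that of Muthukrishnan, Shah and Vitter [MSV04] (see also [GGAH14]). It rests on the fact that the deviants of a bucket can be taken to be some of its lowest and some of its highest values. For a single sample, this is a classical property of least trimmed squares [RL87]. Behar and Cohen [BC20] also give polynomial algorithms for histograms with outliers. Yu and Jin [YJ26] handle a weighted clustering variant by sweeping over the fitted value.

The direct way to use this fact is to carry, for every interval, an ordered list of its lowest values, an ordered list of its highest values, and running totals. The lists must be updated as the interval grows, and they overlap while it is short.

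Our proposal is to drop this machinery. The rule "take the last point or leave it" fails for squared error, but it is plainly correct for a *sum*. We therefore tabulate the least sum, and the least sum of squares, of $t$ values from an interval. Every candidate bucket is described by a difference of two entries. The same recurrence covers low and high deviants, short and long intervals, and tied values.

The simplification is confined to this step. The fact about extreme values, which we reprove, and the dynamic program over bucket boundaries are earlier work. We have not examined the full texts of [MSV04] and [BC20], so our comparison is with the list-based method just described, and we do not claim priority for the counterexample or for the $O(N^2B^2)$ bound.

Section 2 fixes notation. Section 3 defines deviants and works through the example. The algorithms and their proofs are in Section 4.

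## 2 Background

The input is a sequence of numbers $X=v_1\cdots v_N$. We write $(l,i]$ for $\{l+1,\dots,i\}$ and take the minimum of an empty set to be $\infty$. As in [JKM99], an arithmetic operation or comparison takes unit time.

The error of a nonempty multiset $K$ of $m$ numbers is the sum of their squared distances from their mean. Expanding the squares gives

$$\operatorname{err}(K)=\sum_{x\in K}x^2-\frac1m\Big(\sum_{x\in K}x\Big)^2=\min_h\sum_{x\in K}(x-h)^2. \tag{1}$$

Adding a constant to all values changes no error, so **we assume that every $v_j\ge0$**.

A histogram cuts a sequence into nonempty consecutive pieces, called buckets. Its error is the sum of their errors. By (1), splitting a bucket never increases the error, so allowing fewer buckets than prescribed would not improve any optimum below.

**Problem 1 (Optimal Histogram).** *Given a sequence and a number $b$, find a histogram with $b$ buckets and least error.*

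This problem is solved by a dynamic program over the position of the last cut [Bel61, JKM+98].

## 3 Deviants: Motivation and Definitions

A bucket and a deviant each take one unit of storage. For $D\subseteq(0,N]$ with $|D|<B$, let $\operatorname{cost}(D)$ be the least error of a histogram with $B-|D|$ buckets on the points outside $D$. We assume $B\le N$. Otherwise every remaining point can have its own bucket, and every $D$ is optimal.

**Problem 2 (Optimal Deviant Set).** *Given $X$ and $B$, minimize $\operatorname{cost}(D)$ over all $D$ with $|D|<B$.*

Assign each deviant to the bucket that surrounds it, or to an adjacent one. A solution then becomes a partition of $(0,N]$ into intervals, with some but not all points of each interval removed. Conversely, every such partition gives a solution with the same error. For $0\le c<i-l$, define

$$F(l,i,c)=\text{the least error of } v_{l+1},\dots,v_i \text{ after removing exactly } c \text{ of them.}$$

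In [JKM99], $F(l,i,c)$ is computed as the better of two options: remove $v_i$ and use the best solution for $(l,i-1,c-1)$, or add $v_i$ to the best solution for $(l,i-1,c)$.

Take $X=0,1,3,3$, $B=2$ and $\kappa=1$. The best pair among the first three values is $\{0,1\}$. At the fourth value, both options therefore keep $\{0,1,3\}$, with error $14/3$. But $\{1,3,3\}$ has error $8/3$. The theorem thus needs a different computation of $F$.

## 4 Algorithms

We begin with a prescribed number of deviants.

**Problem 3 (Optimal $\kappa$ Deviants).** *Given $X$, $B$ and $0\le\kappa<B$, minimize $\operatorname{cost}(D)$ over all $D$ with $|D|=\kappa$.*

Let $E(i,j,k)$ be the least error for $v_1\cdots v_i$ with exactly $j$ buckets and $k$ deviants. We want $E(N,B-\kappa,\kappa)$. We have $E(0,0,0)=0$, and all other entries with $j=0$ are $\infty$. For $j\ge1$, a solution consists of a last interval $(l,i]$ with $c$ deviants and an independent solution on $(0,l]$. Hence, as in [JKM99],

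$$E(i,j,k)=\min_{\substack{0\le l<i\\ 0\le c\le\min(k,\;i-l-1)}}\big\{E(l,j-1,k-c)+F(l,i,c)\big\}. \tag{2}$$

It remains to compute $F(l,i,c)$ for $c\le\kappa$. Put $n=i-l$ and $m=n-c\ge1$. For the analysis only, let $x_1\le\dots\le x_n$ be the values in $(l,i]$. The following fact is known [RL87, MSV04], and its proof is the "concentration step" of [RV06].

**Lemma 1.** *$F(l,i,c)$ is attained by keeping a run $x_{p+1},\dots,x_{p+m}$ with $0\le p\le c$.*

**Proof.** Let $K$ be an optimal choice of $m$ values, with mean $h$. Starting from $x_1,\dots,x_n$, remove a value farthest from $h$, and do so $c$ times. Such a value can always be found at an end of the remaining list. What is left is therefore a run $W$, consisting of $m$ values nearest to $h$. By (1),

$$\operatorname{err}(W)\le\sum_{x\in W}(x-h)^2\le\sum_{x\in K}(x-h)^2=\operatorname{err}(K).\qquad∎$$

To evaluate the runs, define for $r\in\{1,2\}$

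$$P_r(l,i,t)=\min\Big\{\sum_{j\in T}v_j^{\,r}\;:\;T\subseteq(l,i],\ |T|=t\Big\}.$$

Thus $P_r(l,l,0)=0$, and $P_r(l,i,t)=\infty$ unless $0\le t\le i-l$. A set $T$ either omits $i$ or contains it, so for $l<i$,

$$P_r(l,i,t)=\min\big\{P_r(l,i-1,t),\;P_r(l,i-1,t-1)+v_i^{\,r}\big\}. \tag{3}$$

This is the standard recurrence for elementary symmetric polynomials, read in the $(\min,+)$ semiring (compare [DET20]).

Since the values are nonnegative, the $t$ smallest minimize both sums. That is, $P_r(l,i,t)=x_1^r+\dots+x_t^r$. Lemma 1 and (1) now give

$$F(l,i,c)=\min_{0\le p\le c}\Big\{\Delta_2-\frac{\Delta_1^2}{m}\Big\},\qquad\text{where }\ \Delta_r=P_r(l,i,p+m)-P_r(l,i,p). \tag{4}$$

The algorithm evaluates (3), then (4), then (2).

**Theorem 1.** *Under squared error and unit-cost arithmetic, Problem 3 can be solved in $O(N^2(B-\kappa)(\kappa+1)^2)$ time. For $\kappa\ge1$ this is $O(N^2(B-\kappa)\kappa^2)$.*

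**Proof.** The three formulas were established above, so we need only count the work.

Formula (4) reads $P_r(l,i,t)$ only when $t\le\kappa$ or $i-l-t\le\kappa$, because $p\le c$ and $n-(p+m)=c-p$. Neither $t$ nor $i-l-t$ increases from the left side of (3) to the right side. These entries can therefore be computed from one another, in order of increasing $i$. There are at most $2(\kappa+1)$ finite ones for each $l,i,r$, and each takes constant time.

Next, there are $O(N^2(\kappa+1))$ values of $F$, each a minimum of at most $\kappa+1$ terms. Finally, there are $O(N(B-\kappa)(\kappa+1))$ values of $E$, each a minimum of at most $N(\kappa+1)$ terms. This last stage dominates and gives the stated bound.

To output $D$, trace back the minimizing $l$ and $c$ in (2) and the minimizing $p$ in (4). From each interval so obtained, remove the $p$ smallest and $c-p$ largest values. One scan per deviant takes $O(N\kappa)$ time in all. ∎

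In the example of Section 3, the values $P_1(0,4,t)$ for $t=0,\dots,4$ are $0,0,1,4,7$, and the values $P_2(0,4,t)$ are $0,0,1,10,19$. Formula (4) returns $\min\{10-16/3,\ 19-49/3\}=8/3$, as it should.

### Optimal Deviant Set

In Problem 2 only the total storage is constrained, so one counter can replace $j$ and $k$. Let $G(i,s)$ be the least error for $v_1\cdots v_i$ when buckets and deviants together number exactly $s$. Then $G(0,0)=0$ and $G(i,0)=\infty$ for $i>0$. A last interval with $c$ deviants takes $c+1$ units, so for $s\ge1$,

$$G(i,s)=\min_{\substack{0\le l<i\\ 0\le c<\min(s,\;i-l)}}\big\{G(l,s-c-1)+F(l,i,c)\big\}. \tag{5}$$

The optimum is $G(N,B)$. Formulas (3) and (4) with $\kappa=B-1$ supply $F$ in $O(N^2B^2)$ time. There are $O(NB)$ values of $G$, each a minimum of at most $NB$ terms, and $D$ is recovered as before. This proves the following strengthening of Theorem 2 of [JKM99].

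**Theorem 2.** *Under squared error and unit-cost arithmetic, Problem 2 can be solved in $O(N^2B^2)$ time.*

## 5 Conclusion

We have proved both running time theorems of [JKM99] for squared error, the second with a factor of $B$ saved. The original two-case recurrence becomes correct when it is applied to sums instead of errors, and it then does all the work of tracking the extreme values of a bucket.

The proof depends on (1) and on the values being ordered. We make no claim for other error measures or for multivariate series.
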